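# A Short Proof of Optimality for Splittable Routing and Weighted Max-Min Fair Bandwidth Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a capacitated network and commodities with positive demands, each free to split its traffic over any paths, we consider the problem of routing them so that the rate-to-demand ratios are max-min fair. The main theorem of Allalouf and Shavitt states that their algorithm *OPT_WMMF* finds the globally optimal allocation in polynomially many steps. This paper derives the theorem from one property of the output: under any feasible change of rates, one of the poorest affected commodities loses. Fairness, uniqueness, lexicographic optimality and, for rational input, a polynomial bound on the size of the numbers each follow in a few lines. The proof needs no prior existence theorem, no LP duality, and no induction comparing the iterations with an optimum. We also show that, when the demands may be arbitrarily unequal, their approximation algorithm has no coordinate-wise guarantee.

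## I. INTRODUCTION

A network operator who serves several ingress-egress pairs must decide both where their traffic goes and how much of it to carry. The weighted max-min criterion measures each pair by its *level*, the ratio of its rate to its demand. It asks that no level can be raised without lowering another level that is no higher.

When each pair has one fixed path, a fair allocation is found by raising all levels together and freezing the pairs that meet a full link [2]. When routing is part of the problem, a full link is not conclusive, since other traffic might be moved off it. The algorithm *OPT_WMMF* of Allalouf and Shavitt [1] therefore uses one linear program (LP) to raise the levels and further LPs to decide which pairs to freeze. Their main result [1, Theorem 1, with the accompanying polynomial bound] is that the output is weighted max-min fair and lexicographically optimal over all routings. Its proof combines a lemma on the saturation test with an induction over the iterations, and leaves the role of convexity implicit.

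Similar procedures have been proposed several times. Nace *et al.* [3] and Ogryczak *et al.* [4] compute max-min fair flows by sequences of LPs. Radunović and Le Boudec [5] prove that every nonempty compact convex set has a unique max-min fair vector, relate it to the lexicographic optimum, and give a general algorithm. Gangam *et al.* [7, Section 4] analyze a version that detects saturation through dual variables.

The shortest earlier analysis we know, and the closest to ours, is that of Bei, Lu and Suksompong [6, Propositions 3.1 and 3.2], who use the same procedure for cake sharing. They obtain a lexicographic optimum by compactness and check, iteration by iteration, that the frozen values agree with it. This gives lexicographic optimality quickly. For the full theorem one must still show that a lexicographic optimum is fair, and that the numbers passed from one LP to the next remain short.

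Our proof never introduces an optimum to compare with. It expresses the saturation tests as a condition on the final vector alone, and draws one consequence from that condition, Lemma 2. As Table I shows, this lemma does the work of several separate arguments. The theorem is known, and our contribution is this shorter route to it.

| Step | Earlier argument | This paper |
|---|---|---|
| Each iteration makes progress | averaging [6] or duality [7] | averaging |
| An optimum exists | compactness [6], [8] | not needed beforehand |
| The output is optimal | tracking the optimum through the iterations [6], [7] | Lemma 2 |
| The output is fair | induction [1], or a theorem on convex sets [5] | Lemma 2 |
| The numbers stay short | a joint LP in the values of all iterations [9], [10] | Lemma 2 |

TABLE I. THE STEPS OF THE PROOF

**Related Works on the Proof Technique.** The averaging argument in Lemma 1 is standard and appears in [6]. Moving a short distance along a segment and inspecting the lowest level that changes is the idea behind Kohlberg's criterion for the nucleolus [11]. It is also used in [6, Lemma 3.5], there to prove truthfulness. Comparing two vectors only where they differ is the idea of the *discrimin* order [12]. That a fair vector is unique and lexicographically optimal is known [5], and we reprove it. Bounding the values of successive LPs through a vertex of a single polyhedron is also known; see [9], [10] for recent uses in cooperative games.

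Section II gives the model and the textbook facts we use. Section III describes the algorithm and proves the main theorem. Section IV, on which that proof does not depend, examines the approximation algorithm of [1]. Section V concludes.

## II. DEFINITIONS, MODEL, AND TOOLS

### A. Max-Min Fairness

Let $G=(V,A)$ be a directed graph with finite capacities $c(a)\ge 0$. There are $K$ commodities $(s_i,t_i,dem_i)$, with $s_i\ne t_i$ and $dem_i>0$. As in [1], the demands serve as weights and do not cap the rates. A *feasible flow* assigns nonnegative amounts to the $s_i$–$t_i$ paths of the commodities so that no link carries more than its capacity. The *rate* $\rho_i$ is the total amount assigned to commodity $i$.

For example, take links $(s,u)$, $(u,v)$ and $(s,v)$ with capacities $3$, $3$ and $1$, and unit demands from $s$ to $u$ and from $s$ to $v$. Using only direct links gives the rates $(3,1)$. Splitting the second commodity over its two paths gives the fairer rates $(2,2)$. The following definitions compare all routings at once.

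**Definition 1** *The level vector of a flow is $(\rho_1/dem_1,\dots,\rho_K/dem_K)$. The set of level vectors of all feasible flows is denoted by $X$.*

**Definition 2** *A vector $x\in X$ is weighted max-min fair if, whenever $y\in X$ and $y_j>x_j$, there is an $i$ with $y_i<x_i\le x_j$.*

**Definition 3** *We write $y\prec x$ if, after both vectors are sorted in nondecreasing order, they differ and $y$ is smaller at the first position where they do. A vector $x\in X$ is globally optimal if $y\prec x$ for every other $y\in X$.*

In [1] the optimum is selected among the vectors that are fair for some routing. All of these lie in $X$, so Definition 3 is at least as demanding. We apply the order to levels, as the weighted criterion requires.

### B. Multi-Commodity Flow Formulation

A vector $y\ge 0$ belongs to $X$ exactly when there are arc flows $g_i(a)\ge 0$ with

$$\sum_{i=1}^K g_i(a)\le c(a)\qquad \forall a\in A, \tag{1}$$

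$$\sum_{a\text{ leaves }v}g_i(a)-\sum_{a\text{ enters }v}g_i(a)=\begin{cases}dem_i\,y_i& v=s_i\\ -dem_i\,y_i& v=t_i\\ 0&\text{otherwise}\end{cases}\qquad\forall i,\ \forall v\in V. \tag{2}$$

This is the usual decomposition of an arc flow into paths and cycles, which takes polynomial time [14, Section 3.5]. The solutions $(g,y)$ form a nonempty polytope, and $X$ is its projection. In particular, $X$ is convex and compact.

Two facts are used for the running time only [15, Theorems 13.4 and 10.2]:

- **(F1)** A rational LP can be solved in time polynomial in its encoding length.
- **(F2)** Every vertex of a polyhedron given by a rational linear system has encoding length polynomial in that of the system.

## III. OPT_WMMF - THE ALGORITHM AND ITS OPTIMALITY

The algorithm (see Fig. 1) keeps a set $U$ of unsaturated commodities and a guaranteed level $z_i$ for each commodity. An iteration raises the common guarantee of $U$ as far as possible, rerouting everything if necessary. It then saturates the commodities that cannot exceed their guarantee while all the other guarantees are kept. Inequalities between vectors are coordinate-wise.

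```
1. U := {1,...,K}
2. while U is not empty do
3.     λ := max { μ : y ∈ X, y_i ≥ μ for i ∈ U, y_i ≥ z_i for i ∉ U }
       and let f be a flow attaining this maximum
4.     z_i := λ for all i ∈ U
5.     S := { j ∈ U : max { y_j : y ∈ X, y ≥ z } = λ }
6.     U := U \ S
7. return f
```

Fig. 1. *OPT_WMMF*, written in terms of levels.

By Eqs. 1–2, each maximum is an LP. Line 3 is the program OPR of [1], and line 5 is the second phase of its saturation test. We read line 18 of [1, Fig. 3] as leaving previously saturated commodities at their own levels, since the test could otherwise be infeasible.

Two details of [1] have no effect on $S$. First, its test omits the constraint $y_j\ge\lambda$, which $f$ already satisfies. Second, it skips the test when $j$ has a path with spare capacity under $f$, and adding flow on that path shows that $j\notin S$.

**Lemma 1** *The value $\lambda$ never decreases, and every iteration saturates at least one commodity.*

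*Proof:* The zero flow is feasible for line 3 in the first iteration. The flow $f$ is feasible for line 5, and also for the next execution of line 3 with $\mu=\lambda$. Hence all maxima exist and $\lambda$ never decreases.

Suppose that $S$ is empty. For each $j\in U$ choose $y^j\in X$ with $y^j\ge z$ and $y^j_j>\lambda$. The average of these vectors lies in $X$, is at least $z$, and exceeds $\lambda$ on all of $U$. This contradicts line 3. ∎

Thus the algorithm stops. Let $x$ be the final value of $z$, so that $x_j$ is the value of $\lambda$ when $j$ is saturated. In that iteration, the commodities saturated earlier have $z_i=x_i\le x_j$, and the others have $z_i=x_j\le x_i$. The test passed by $j$ therefore says

$$y\in X\ \text{ and }\ y_i\ge\min(x_i,x_j)\ \ \forall i\quad\Longrightarrow\quad y_j\le x_j. \tag{3}$$

The level vector of the returned flow is at least $x$, so by Eq. 3 it equals $x$. In particular, $x\in X$.

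The next lemma says that any departure from $x$ hurts one of the poorest commodities it affects.

**Lemma 2** *Let $y\in X$ with $y\ne x$, and let $\theta=\min\{x_i: y_i\ne x_i\}$. Then $y_i<x_i=\theta$ for some $i$.*

*Proof:* Otherwise $y_i\ge x_i$ whenever $x_i\le\theta$, and $y_j>x_j=\theta$ for some $j$. For small $\sigma>0$, the vector $w=x+\sigma(y-x)\in X$ then has $w_i\ge x_i$ where $x_i\le\theta$, and $w_i>\theta$ where $x_i>\theta$. Since $w_j>x_j$, this contradicts Eq. 3. ∎

**Theorem 1** *For splittable flows with positive demands, OPT_WMMF stops after at most $K$ iterations and $K(K+3)/2$ LPs. The level vector $x$ of the returned flow is the unique weighted max-min fair vector in $X$ and is globally optimal. For rational input, the running time is polynomial in the input length.*

*Proof:* An iteration solves at most $1+|U|$ LPs, so the counts follow from Lemma 1. Let $y\in X$ with $y\neq x$, and take $\theta$ and $i$ from Lemma 2.

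*Fairness.* If $y_j>x_j$, then $\theta\le x_j$, and so $y_i<x_i\le x_j$.

*Uniqueness.* Passing from $y$ to $x$ raises commodity $i$, while every commodity $k$ that it lowers has $y_k>x_k\ge\theta>y_i$. Hence $y$ is not fair.

*Global optimality.* Let $\tau=\min\{y_k:y_k\ne x_k\}$, so that $\tau\le y_i<\theta$. Where the two vectors differ, the entries of $x$ exceed $\tau$ and the smallest entry of $y$ is $\tau$. So they have the same entries below $\tau$, and $y$ has more entries equal to $\tau$. Hence $y\prec x$.

*Running time.* Let $L$ be the subspace of vectors $w$ with $w_k=w_l$ whenever $x_k=x_l$. Suppose that $x+d$ and $x-d$ both lie in $X\cap L$ for some $d\ne0$. They give the same threshold in Lemma 2, so there are $k,l$ with $x_k=x_l$ and $d_k<0<d_l$. This contradicts $d\in L$. Hence $x$ is a vertex of $X\cap L$.

Now $X\cap L$ is the projection of the polytope of Section II-B cut by at most $K^2$ equations $y_k=y_l$. A vertex of the projection of a polytope is the image of a vertex, so $x$ has polynomial length by (F2). Apart from the input, the LPs of Fig. 1 involve only the guarantees $z_k$, and by Lemma 1 these are always coordinates of $x$. By (F1), each LP is solved in polynomial time. ∎

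Convexity is essential in Lemma 2, because a correct saturation test does not by itself imply fairness. On the nonconvex set $\{0\le y\le(1,2)\}\cup\{0\le y\le(2,0)\}$, the algorithm returns $(1,2)$. Yet the vector $(2,0)$ raises the poorer commodity at the expense of the richer one only.

## IV. A LIMIT OF THE APPROXIMATION ALGORITHM

Allalouf and Shavitt also present an LP-free algorithm, ε_*WMMF*, and state that it approximates some weighted max-min fair flow within a factor $(1-\epsilon)^{-3}$ [1, Theorem 3]. We do not reprove that statement. It fails if approximation is measured coordinate-wise, as in [1, Definition 5], even when there is no choice of routes.

Suppose that all commodities share a source, each has a single path, and no demand exceeds any capacity. Then the algorithm [1, Section IV-A] acts as follows. It keeps a length $l(a)$ for each link, and the product $h(a)=c(a)l(a)$ starts at a constant $\delta$. Each step does three things:

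1. It removes every commodity whose path has $h(a)\ge1$ on all links.
2. It sends the demand of every remaining commodity along its path.
3. It multiplies $h(a)$ by $1+\epsilon F(a)/c(a)$, where $F(a)$ is the flow just sent through $a$.

The grouping of steps into stages changes neither lengths nor flows. When no commodity remains, all flows are divided by one common factor. For two links and two commodities, the $\delta$ of [1, Eq. 13] lies in $(0,1)$ and depends only on $\epsilon$.

**Theorem 2** *For all $\epsilon,\delta\in(0,1)$ and $\alpha\ge1$, there is an instance with two links and two single-path commodities of unequal demands on which the output of ε_WMMF is either infeasible or gives some commodity less than $1/\alpha$ of its weighted max-min fair rate.*

*Proof:* Fix an integer $M>\alpha$. Choose a rational $q\in[1/2,1]$ such that $\delta(1+\epsilon q)^n\ne1$ for all integers $n\ge0$. Only finitely many $q$ in this interval are excluded. Let $\eta\in(0,1)$ be a small rational.

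Take links $a=(s,u)$ and $b=(u,v)$ with $c(a)=1+M\eta$ and $c(b)=1$. Commodity 1 goes from $s$ to $v$ with demand $q$, and commodity 2 goes from $s$ to $u$ with demand $\eta q$. The rates $(1,M\eta)$ are fair: commodity 1 fills $b$, and commodity 2 can gain only from commodity 1, whose level is lower. By Theorem 1, no other rates are fair.

After $n$ steps in which both commodities send,

$$h(b)=\delta(1+\epsilon q)^n,\qquad h(a)=\delta\Bigl(1+\epsilon q\,\frac{1+\eta}{1+M\eta}\Bigr)^n\le h(b). \tag{4}$$

Let $N$ be the least $n$ with $\delta(1+\epsilon q)^n>1$. It does not depend on $\eta$. Both values in Eq. 4 are below $1$ for $n<N$, and for small enough $\eta$ both exceed $1$ at $n=N$. The two commodities are therefore removed together, and the output satisfies $\rho_2=\eta\rho_1$. If it is feasible, then $\rho_1\le1$, and so $\rho_2\le\eta<M\eta/\alpha$. ∎

The proof is unchanged if a commodity is removed as soon as one link of its path has $h\ge1$. The example says nothing about equal demands, or about the quality of a single stage as a concurrent flow. The general sensitivity of lexicographic optima to small errors is known; see [8], [13].

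## V. CONCLUDING REMARKS

The saturation tests of *OPT_WMMF* amount to one condition on its output, Eq. 3. Convexity turns this condition into Lemma 2, from which fairness, uniqueness, global optimality and the bound on the size of the numbers all follow. The same proof applies to Fig. 1 when rates are capped by demands or when commodities are confined to explicitly listed paths, since $X$ is then still the projection of a polytope of polynomial size containing the zero flow.

## REFERENCES

[1] M. Allalouf and Y. Shavitt, "Centralized and distributed algorithms for routing and weighted max-min fair bandwidth allocation," *IEEE/ACM Transactions on Networking*, vol. 16, no. 5, 2008.

[2] D. Bertsekas and R. Gallager, *Data Networks*, 2nd ed. Prentice Hall, 1992.

[3] D. Nace, N. L. Doan, E. Gourdin, and B. Liau, "Computing optimal max-min fair resource allocation for elastic flows," *IEEE/ACM Transactions on Networking*, vol. 14, no. 6, pp. 1272–1281, 2006.

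[4] W. Ogryczak, M. Pióro, and A. Tomaszewski, "Telecommunications network design and max-min optimization problem," *Journal of Telecommunications and Information Technology*, no. 3, 2005.

[5] B. Radunović and J.-Y. Le Boudec, "A unified framework for max-min and min-max fairness with applications," *IEEE/ACM Transactions on Networking*, vol. 15, no. 5, 2007.

[6] X. Bei, X. Lu, and W. Suksompong, "Truthful cake sharing," arXiv:2112.05632, 2021.

[7] R. R. Gangam, N. Garg, P. Shahkar, and V. V. Vazirani, "Equitable core imputations for max-flow, MST and $b$-matching games," arXiv:2403.06037, 2024.

[8] J. Abernethy, R. E. Schapire, and U. Syed, "Lexicographic optimization: Algorithms and stability," in *AISTATS*, 2024, arXiv:2405.01387.

[9] T. Lu, H. Xiao, and Q. Fang, "Flow games with public arcs: The least core and the nucleolus," arXiv:2606.23288, 2026.

[10] H. Aziz and G. Csáji, "Computing the nucleon of matching games," arXiv:2610.29731, 2026.

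[11] E. Kohlberg, "On the nucleolus of a characteristic function game," *SIAM Journal on Applied Mathematics*, vol. 20, no. 1, pp. 62–66, 1971.

[12] P. Fortemps and M. Pirlot, "Conjoint axiomatization of Min, DiscriMin and LexiMin," *Fuzzy Sets and Systems*, vol. 148, pp. 211–229, 2004.

[13] E. Hartman, A. Hassidim, Y. Aumann, and E. Segal-Halevi, "Leximin approximation: From single-objective to multi-objective," arXiv:2303.12506, 2023.

[14] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[15] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.
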